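# Optimal error exponents for differentially private sieve-and-examine

Claude

*Autonomous unpublished manuscript*

## Abstract

Private causal graph discovery relies on finding the first of many test scores that exceeds a threshold. Wang, Pang and Song proposed the sieve-and-examine mechanism for this task and bounded its type I and type II errors. We determine the best error exponents that any $\epsilon$-differentially private mechanism can achieve. Consider $k=e^a$ queries of sensitivity $\Delta$, with error probabilities $e^{-b_1}$ and $e^{-b_2}$. In units of $\Delta/\epsilon$ and up to a factor $1+o(1)$, the smallest score gap that can be resolved is

$$(\sqrt{2a}+\sqrt{b_1})^2+b_2\quad\text{online},\qquad 2a+b_2+\min_{s=1,2,\dots}\{(2s-1)b_1+a/s\}\quad\text{offline}.$$

Each formula is attained by a new mechanism and matched by a lower bound. Both improve on sieve-and-examine and on the optimally tuned sparse vector technique. The online mechanism can be used directly in the PC algorithm.

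## 1 Introduction

The PC algorithm [15] learns a causal graph through a long sequence of conditional independence tests. Each test compares a score with a threshold $T$, and a score above $T$ deletes an edge. A private version must tolerate mistakes on scores within some margin $\alpha$ of $T$. Outside the margin, it should rarely miss a high score (type I error) or accept a low one (type II error). We ask how small these two probabilities can be.

**State-of-the-art.** The sieve-and-examine mechanism of Wang, Pang and Song [16] screens queries with the sparse vector technique [8] and checks the survivor with the Laplace mechanism. Their Theorems 1 and 2 state that it is $\epsilon$-differentially private and that both errors decay exponentially in $\epsilon\alpha/\Delta$. Without sub-sampling or a threshold tweak, their type I bound is about $e^{-\epsilon\alpha/(12\Delta)}$.

The best earlier guarantee we know comes from optimizing how the sparse vector technique splits its budget [14]. For $e^a$ queries and failure probability $e^{-b}$, it gives $2\alpha\epsilon/\Delta\approx(\sqrt{2a+2b}+\sqrt b)^2$. Chaturvedi, Henzinger and Upadhyay [5] recently obtained the same exponents in a more general black-box model, where they also proved a lower bound corresponding to $a+2b$.

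**Proposed solution.** Our online mechanism, *mirrored sieve-and-examine*, uses one random offset for both stages. The offset is added to the sieve threshold and subtracted from the examine threshold. The examine stage then costs almost no privacy, while the type II error decays at the rate of almost the whole budget.

If the queries are available in advance, as they are in the input to Algorithm 1 of [16], a second mechanism does better still. Its sieve has an acceptance probability that rises in $s$ separated steps.

**Optimality.** We prove that each mechanism has optimal exponents in its own model, for every relative size of $k$ and the two error probabilities. In particular, answering online has a cost, which we determine to first order.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a finite multiset of records. Two datasets are neighbors if one is obtained from the other by replacing a record. A real-valued query has sensitivity $\Delta$ if its values on neighbors differ by at most $\Delta$.

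**Definition 1** ([8]). A mechanism $\mathcal A$ is $\epsilon$-differentially private if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]$ for all neighbors $D,D'$ and all events $S$.

We write $\|\cdot\|$ for the $\ell_\infty$ norm and $\mathrm{Exp}(\lambda)$ for the exponential distribution of rate $\lambda$. Adding a scalar to a vector adds it to every coordinate.

### 2.2 Threshold Tests

A *one-off mechanism* receives a dataset $D$ and queries $f_1,\dots,f_k$ of sensitivity $\Delta$. It outputs $I\in\{1,\dots,k+1\}$, where $k+1$ stands for $\bot$. It is *online* if, for each $i\le k$, the probability of $I=i$ does not depend on $f_{i+1},\dots,f_k$. An *offline* mechanism has no such restriction.

**Definition 2** (Errors). The type I error $E_1^\alpha$ is the event that $f_i(D)\ge T+\alpha$ for some $i<I$. The type II error $E_2^\alpha$ is the event that $I\le k$ and $f_I(D)\le T-\alpha$. A mechanism is $(\alpha,\beta_1,\beta_2)$-accurate if $\mathbb P[E_1^\alpha]\le\beta_1$ and $\mathbb P[E_2^\alpha]\le\beta_2$ for all record universes, datasets and queries.

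Let $g_{\rm on}$ and $g_{\rm off}$ be the infimum of the normalized gap $2\alpha\epsilon/\Delta$ over $\epsilon$-differentially private, $(\alpha,\beta_1,\beta_2)$-accurate mechanisms in the two models. Throughout,

$$a=\ln k,\qquad b_1=\ln\frac1{\beta_1},\qquad b_2=\ln\frac1{\beta_2},\qquad L=a+b_1+b_2 .$$

We also define

$$\Psi(a,b)=2a+\inf_{s=1,2,\dots}\{(2s-1)b+a/s\}.$$

For $b>0$, the choice $s=\max\{1,\lceil\sqrt{a/(2b)}\rceil\}$ shows that

$$\Psi(a,b)\le(\sqrt{2a}+\sqrt b)^2,\quad\text{and hence every minimizer satisfies } s\le1+\sqrt{2a/b}.\tag{1}$$

## 3 Optimal Differentially Private Threshold Tests

The following is our main result.

**Theorem 1** (Optimal exponents). For all $0<\epsilon\le1$, $k\ge1$ and $\beta_1,\beta_2\in(0,1/4]$,

$$g_{\rm on}=(\sqrt{2a}+\sqrt{b_1})^2+b_2+O(L^{3/4}\ln L),$$

$$g_{\rm off}=\Psi(a,b_1)+b_2+O(L^{1/2}\ln L).$$

The implied constants are absolute.

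Both main terms are at least $L$, so the relative errors vanish uniformly as $L\to\infty$. The upper bounds are Corollary 1 and Theorem 4, and they hold for every $\epsilon>0$. The lower bounds are Theorem 5.

### 3.1 Mirrored Sieve-and-examine Mechanism

With the PC algorithm in mind, we allow up to $c$ reports. The one-off mechanism is the case $c=1$.

> **Algorithm 1: Mirrored sieve-and-examine.**
>
> **Input:** $D$; queries $f_1,\dots,f_k$; threshold $T$; quota $c$; tweak $t\in\mathbb R$; parameters $\lambda,\theta,w>0$ and $p\in(0,1)$.
>
> 1. Draw $\rho\sim\mathrm{Exp}(\lambda)$ and set $W=\theta^{-1}\ln(1/p)$.
> 2. For $i=1,\dots,k$, until $c$ queries have been reported:
>    - Set $x_i=\epsilon(f_i(D)-T)/\Delta+t$.
>    - *Sieve.* Draw $\nu_i\sim\mathrm{Exp}(\theta)$. If $x_i+\nu_i<W+\rho$, go to the next query.
>    - *Examine.* Draw $u_i$ uniformly from $[0,w]$. If $x_i+u_i\ge-\rho$, report $i$.

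Given $\rho$, a query with normalized score $z$ is reported with probability

$$H(z,\rho)=h(z-\rho)\,\varphi(z+\rho),\tag{2}$$

where $h(z)=\min\{1,pe^{\theta z}\}$ and $\varphi(z)=\min\{1,\max\{0,1+z/w\}\}$. Put

$$\eta=\frac{2kp}{w(1-p)}.$$

We state the key lemma for a general $h$, because Section 3.2 also uses it.

**Lemma 1.** Let $h:\mathbb R\to(0,1]$ be nondecreasing, with $h(0)\le p$ and with $\ln h$ being $\theta$-Lipschitz. Define $H$ by (2). For disjoint $J^+,J^-\subseteq\{1,\dots,k\}$ with $|J^+|\le c$, let

$$Q(x,\rho)=\prod_{i\in J^+}H(x_i,\rho)\prod_{i\in J^-}\bigl(1-H(x_i,\rho)\bigr).$$

If $\rho\ge0$ and $\|x-x'\|\le d$, then $Q(x',\rho+d)\ge e^{-(2c\theta+\eta)d}\,Q(x,\rho)$.

*Proof.* Since $h$ and $\varphi$ are nondecreasing,

$$h(x_i-\rho-2d)\,\varphi(x_i+\rho)\ \le\ H(x_i',\rho+d)\ \le\ h(x_i-\rho)\,\varphi(x_i+\rho+2d).$$

By the left inequality, each factor indexed by $J^+$ retains at least a fraction $e^{-2\theta d}$ of its value.

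For $i\in J^-$ we use the right inequality. If $x_i+\rho\ge0$, the right side equals $H(x_i,\rho)$, so the factor does not decrease. Otherwise $x_i-\rho<0$, and so $h(x_i-\rho)\le p$. The function $z\mapsto\ln(1-h(x_i-\rho)\varphi(z))$ is then Lipschitz with constant $p/(w(1-p))$. Hence the factor retains at least a fraction $e^{-\eta d/k}$. Multiplying these bounds proves the lemma. ∎

**Theorem 2** (Privacy). If $\lambda+2c\theta+\eta\le1$, Algorithm 1 is $\epsilon$-differentially private, even for adaptively chosen queries.

*Proof.* Fix the analyst's coins and a transcript. These determine the queries. The transcript has probability $\int_0^\infty\lambda e^{-\lambda\rho}Q(x,\rho)\,d\rho$, with $Q$ as in Lemma 1. On a neighboring dataset the scores satisfy $\|x-x'\|\le\epsilon$, so the transcript has probability at least

$$\int_0^\infty\lambda e^{-\lambda(\rho+\epsilon)}Q(x',\rho+\epsilon)\,d\rho\ \ge\ e^{-(\lambda+2c\theta+\eta)\epsilon}\int_0^\infty\lambda e^{-\lambda\rho}Q(x,\rho)\,d\rho .$$

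The same argument applies with the two datasets exchanged. Both directions shift $\rho$ upward, so its one-sided support causes no difficulty. ∎

**Result Utility.** For general $c$, let $E_1^\alpha$ mean that some query with $f_i(D)\ge T+\alpha$ is processed but not reported. Let $E_2^\alpha$ mean that some query with $f_i(D)\le T-\alpha$ is reported. Appendix A proves the next two statements.

**Theorem 3** (Error bound). With $\gamma=\epsilon\alpha/\Delta$, Algorithm 1 satisfies:

- (Type I error) $\ \mathbb P[E_1^\alpha]\le\exp\bigl(-\lambda(\gamma+t-W)\bigr)$.
- (Type II error) $\ \mathbb P[E_2^\alpha]\le kp\,\exp\bigl(-(\lambda+2\theta)(\gamma-t-w)\bigr)$.

The sieve alone has type II rate $\theta$. The mirrored examine stage raises this rate to $\lambda+2\theta$, which can be taken to be $1-\eta$ when $c=1$. A low score passes the examine stage only if $\rho$ is large. A large $\rho$ is itself unlikely, and it also makes the sieve stricter.

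**Corollary 1.** Algorithm 1 can be made $\epsilon$-differentially private and $(\alpha,\beta_1,\beta_2)$-accurate with the following gaps.

1. For $c=1$, with $G=(\sqrt{2\ln(k+1)}+\sqrt{b_1})^2+b_2$,
$$2\alpha\epsilon/\Delta=(\sqrt G+\sqrt2)^2=(\sqrt{2a}+\sqrt{b_1})^2+b_2+O(\sqrt L).$$
2. For any $c\ge1$,
$$2\alpha\epsilon/\Delta=\Bigl(\sqrt{2c\ln(1+k/c)}+\sqrt{b_1+b_2+\ln c}+\sqrt{2c}\Bigr)^2 .$$

### 3.2 Staircase Sieve for Offline Queries

Let $s$ attain the minimum in $\Psi(a,b_1)$, and set

$$p=\frac1{k+1},\quad A=\ln(k+1),\quad \Lambda=2(A+1),\quad B=b_1+\ln\Lambda,\quad r_0=B+\frac As,$$

$$W=2A+2(s-1)B,\quad \eta=L^{-1/2},\quad w=\frac2\eta,\quad R=\frac1\eta\ln\frac\Lambda\eta .$$

Define $H$ by (2), now using

$$h(z)=p\exp\Bigl(\tfrac12\bigl|\mathcal S\cap(-\infty,z]\bigr|\Bigr),\qquad \mathcal S=\bigcup_{j=0}^{s-1}\Bigl[2jr_0,\ 2jr_0+\frac{2A}s\Bigr],$$

where $|\cdot|$ is Lebesgue measure. Thus $h=p$ on $(-\infty,0]$ and $h=1$ on $[W,\infty)$, and $h$ climbs $s$ steps in between. For $1\le i\le k+1$, let

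$$Q_i(x,\rho)=H(x_i,\rho)\prod_{j<i}\bigl(1-H(x_j,\rho)\bigr),$$

$$\bar Q_i(x)=\int_0^\infty e^{-r}H(x_i+r,R)\prod_{j<i}\bigl(1-H(x_j-r,R)\bigr)\,dr .$$

The factor involving $x_i$ is omitted when $i=k+1$.

> **Algorithm 2: Staircase sieve.**
>
> 1. Set $x_i=\dfrac{\epsilon(f_i(D)-T)}{(1+3\eta)\Delta}+t$ for all $i\le k$.
> 2. Output $i\in\{1,\dots,k+1\}$ with probability proportional to
> $$N_i(x)=\int_0^R\eta e^{-\eta\rho}Q_i(x,\rho)\,d\rho+e^{-\eta R}\,\bar Q_i(x).$$

The first term is a mirrored sieve whose offset is cut off at $R$. It makes no errors outside the margin, but the cutoff breaks privacy. The second term restores privacy, and the flat parts of $h$ keep its mass on type I errors small.

**Theorem 4.** For a suitable $t$, Algorithm 2 is $\epsilon$-differentially private and $(\alpha,\beta_1,\beta_2)$-accurate with

$$2\alpha\epsilon/\Delta=(1+3\eta)(W+r_0+b_2+2R+w)=\Psi(a,b_1)+b_2+O(\sqrt L\ln L).$$

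The proof is in Appendix B.

### 3.3 Matching Lower Bounds

**Theorem 5.** Under the hypotheses of Theorem 1,

1. $g_{\rm off}\ge\Psi(a,b_1)+b_2-O(L^{1/2}\ln L)$;
2. $g_{\rm on}\ge(\sqrt{2a}+\sqrt{b_1})^2+b_2-O(L^{3/4}\ln L)$.

The hard queries are counting queries, scaled and shifted by constants. The mechanism may use the data in any way, including by sub-sampling.

Appendix C reduces the problem to mechanisms that see only the scores. Appendix D proves part 1 with random nested sets of increasing score, none of whose layers can receive much probability. Appendix E proves part 2 through a recursion for the probability of passing over a long run of equal scores.

### 3.4 Private PC Algorithm

Run the PC algorithm on a vertex set $V$, with scores of sensitivity $\Delta$ and a public bound $k$ on the number of tests. It deletes at most $c=\binom{|V|}2$ edges. Answer all of its tests with one copy of Algorithm 1 with quota $c$, deleting an edge whenever its test is reported.

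**Corollary 2.** With the parameters and the margin $\alpha$ of Corollary 1(2), the entire run is $\epsilon$-differentially private. Suppose every test made by the non-private PC algorithm has score at distance at least $\alpha$ from $T$. Then the two algorithms return the same skeleton and separating sets with probability at least $1-\beta_1-\beta_2$.

*Proof.* The next test and the final output depend only on the previous answers, so privacy follows from Theorem 2. Outside $E_1^\alpha\cup E_2^\alpha$, induction on the tests shows that the two runs ask the same questions and receive the same answers. ∎

The required margin is $O\bigl(\frac\Delta\epsilon(c\ln(1+k/c)+b_1+b_2)\bigr)$. Composing $c$ one-off mechanisms under pure privacy gives $O\bigl(\frac\Delta\epsilon\,c\,(\ln k+b_1+b_2)\bigr)$, in which the confidence terms are multiplied by $c$.

## 4 Comparison

Our comparison is analytical. Table 1 lists the leading terms of $2\alpha\epsilon/\Delta$ when $\beta_1=\beta_2=e^{-b}$.

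**Table 1: Normalized gap for $e^a$ queries (smaller is better).**

| Mechanism | Gap | $a=b$ | $a=o(b)$ |
|---|---|---|---|
| Sieve-and-examine [16] | $12a+24b$ | $36b$ | $24b$ |
| Exponential query noise [13] | $8a+8b$ | $16b$ | $8b$ |
| Optimized budget split [5, 14] | $(\sqrt{2a+2b}+\sqrt b)^2$ | $9b$ | $5.83b$ |
| **Algorithm 1 (optimal online)** | $(\sqrt{2a}+\sqrt b)^2+b$ | $6.83b$ | $2b$ |
| **Algorithm 2 (optimal offline)** | $2a+\min_s\{2sb+a/s\}$ | $5b$ | $2b$ |

The first row applies a union bound to the per-query sieve bounds of [16] and optimizes the tweak. It uses no sub-sampling, since those bounds do not include the sampling error of the scores. The third row minimizes the exponent $(2+\vartheta)(a+b)+(1+2/\vartheta)b$ of [5, Theorem 3] over $\vartheta>0$. When $b=o(a)$, the last three rows agree to first order.

**A fixed number of queries.** The type II bound in [16] uses the tail $e^{-2\gamma}$ for the examine noise, where $\gamma=\epsilon\alpha/\Delta$. That noise is $\mathrm{Lap}(2\Delta/\epsilon)$, whose tail is $\frac12e^{-\gamma/2}$. With this correction, the two exponents in their Theorem 2 sum to $2\gamma/3$ for every tweak. For fixed $k$, Algorithm 1 attains $b_1+b_2=(2-o(1))\gamma$ with any division between the two errors. Theorem 5 shows that no mechanism attains more.

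**Black-box testing.** A tester in the model of [5] sees a stream of $\epsilon_1$-differentially private coins. With probability $1-\beta$, it must halt on a coin of bias at least $p^*$ and continue on one of bias at most $\bar p$.

For $p^*\le1/2$, a coin of bias $p^*\min\{1,e^{\epsilon_1(f_i(D)-T-\alpha)/\Delta}\}$ is $\epsilon_1$-differentially private. Feeding these coins to an $\epsilon$-differentially private tester gives an $(\alpha,\beta,\beta)$-accurate online mechanism with $2\alpha\epsilon_1/\Delta=\ln(p^*/\bar p)$. For $\epsilon\le1$ and fixed $\beta\le1/4$, Theorem 5 therefore gives

$$p^*/\bar p\ge k^{(2-o(1))\epsilon_1/\epsilon}.$$

Under pure privacy, this closes the factor of two in the exponent of the stream length that was left open in [5].

## 5 Related Work

Xu, Yuan and Wu [17] privatized the PC algorithm with the exponential mechanism, and [16] replaced that mechanism by sieve-and-examine. CURATE [2] allocates the privacy budget across the orders of the tests. Kalemaj, Kasiviswanathan and Ramdas [11] study private conditional independence tests themselves. Both [2] and [16] use advanced composition, so their guarantees for a whole graph have $\delta>0$ and are not comparable with Corollary 2.

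Our privacy proof builds on the threshold-shifting argument for the sparse vector technique [8]. Keeping one threshold for all reports and optimizing the budget split are due to Lyu, Su and Li [14]. One-sided exponential noise appears in [5, 7, 13]. Following the sieve with a second test is the idea of [16]. Cohen et al. [6] also use a second test, to improve the dependence on confidence under approximate privacy.

The correction term in Algorithm 2 is related to extension theorems for private mechanisms [3] and to purification by mixing [12]. Our lower bounds begin with averaging over datasets, as in [1, 9], and refine the packing method [10]. Bun, Steinke and Ullman [4] separated online from offline mechanisms for query release. To our knowledge, the mirrored offset, the staircase sieve and the two formulas in Theorem 1 are new.

## 6 Conclusion & Future Work

We determined the optimal type I and type II error exponents for the one-off problem behind sieve-and-examine, both online and offline.

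The exact exponents for $c>1$ reports remain open. Our lower bounds are worst-case over queries, so particular independence scores may allow smaller margins. The remainder terms can also matter at moderate parameter values, and we have not run experiments.

## Potential Broader Impact

These mechanisms can make private threshold decisions more reliable at a given budget. Their privacy depends on a valid sensitivity bound and on careful implementation of the continuous distributions. Agreement with the PC algorithm does not by itself justify a causal interpretation of the output.

## A Proof for the Online Error Bound

*Proof of Theorem 3.* A query with $f_i(D)\ge T+\alpha$ has $x_i\ge\gamma+t$. If $\rho\le\gamma+t-W$, then $x_i\ge W+\rho\ge0$, so every such query passes both stages. This proves the type I bound.

A query with $f_i(D)\le T-\alpha$ has $x_i\le-y$, where $y=\gamma-t$. It can pass the examine stage only if $\rho\ge y-w$, an event of probability at most $e^{-\lambda(y-w)}$. Given such a $\rho$ and any past transcript, it passes the sieve with probability at most

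$$pe^{\theta(x_i-\rho)}\le pe^{-\theta(2y-w)}\le pe^{-2\theta(y-w)}.$$

Summing over the $k$ queries proves the type II bound. ∎

*Proof of Corollary 1.* Take $p=c/(k+c)$. Then $kp\le c$, $\eta=2c/w$ and $W=\theta^{-1}\ln(1+k/c)$.

For part 1, choose $w$ so that $\eta=\sqrt2/(\sqrt G+\sqrt2)$. Divide $1-\eta$ between $\lambda$ and $2\theta$ in the ratio $\sqrt{b_1}:\sqrt{2\ln(k+1)}$. Define $\gamma$ and $t$ by

$$\gamma+t=W+b_1/\lambda,\qquad \gamma-t=w+b_2/(1-\eta).$$

Theorems 2 and 3 give privacy and accuracy, and $2\gamma=G/(1-\eta)+2/\eta=(\sqrt G+\sqrt2)^2$.

For part 2, let $2c\theta$, $\lambda$ and $\eta$ sum to one and be proportional to the three square roots in the statement, in that order. Set $\gamma+t=W+b_1/\lambda$ and $\gamma-t=w+(b_2+\ln c)/\lambda$. Theorems 2 and 3 again apply, and

$$2\gamma=\frac{2c\ln(1+k/c)}{2c\theta}+\frac{b_1+b_2+\ln c}\lambda+\frac{2c}\eta ,$$

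which equals the stated square. ∎

## B Proof for the Staircase Sieve

We prove Theorem 4. The parameters satisfy $2kp/(w(1-p))=\eta$, so Lemma 1 applies with $\theta=1/2$ and $c=1$. Also $\sum_{i\le k+1}Q_i(x,\rho)=1$. Write $\delta=e^{-\eta R}=\eta/\Lambda\le1/2$.

**Mass of the correction.** Define

$$\Phi(r)=\begin{cases}\min\{r,A\},&0\le r<r_0,\\ \min\{r-B,A\},&r\ge r_0.\end{cases}$$

An interval of length $2r_0$ meets $\mathcal S$ in measure at most $2A/s$. Hence an interval of length $2r\ge2r_0$ meets it in measure at most $2A/s+2(r-r_0)=2(r-B)$. Since $|\mathcal S|=2A$, we obtain $h(z+r)\le e^{\Phi(r)}h(z-r)$ for all $z$ and all $r\ge0$.

Next, $h(z-R)\le H(z,R)+p$, because either $\varphi(z+R)=1$ or $h(z-R)=p$. Therefore

$$H(x_i+r,R)\le e^{\Phi(r)}\bigl(H(x_i-r,R)+p\bigr).$$

As $\Phi\ge0$, the integrands of $\bar Q_1,\dots,\bar Q_{k+1}$ at a given $r$ sum to at most

$$e^{\Phi(r)-r}\Bigl(\sum_iQ_i(x-r,R)+kp\Bigr)\le2e^{\Phi(r)-r}.\tag{3}$$

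Direct integration gives

$$\int_0^\infty2e^{\Phi(r)-r}dr\le\Lambda,\qquad \int_{r_0}^\infty2e^{\Phi(r)-r}dr\le\Lambda e^{-B}=\beta_1.\tag{4}$$

**Privacy.** Let $\|x-x'\|\le d$. Since $H(\cdot,R)$ is nondecreasing,

$$\bar Q_i(x)\ge Q_i(x,R),\qquad \bar Q_i(x')\ge e^{-d}\bar Q_i(x).\tag{5}$$

The second inequality compares the integrand for $x'$ at $r+d$ with the integrand for $x$ at $r$.

Put $F_i(x,\rho)=Q_i(x,\rho)$ for $\rho\le R$ and $F_i(x,\rho)=\bar Q_i(x)$ for $\rho>R$. Then $N_i(x)=\int_0^\infty\eta e^{-\eta\rho}F_i(x,\rho)\,d\rho$. We claim that

$$F_i(x',\rho+d)\ge e^{-(1+\eta)d}F_i(x,\rho).$$

For $\rho+d\le R$ this is Lemma 1, and for $\rho>R$ it follows from (5). In the remaining case, let $d_1=R-\rho$ and $x''=x+(d_1/d)(x'-x)$. Then (5) and Lemma 1 give

$$\bar Q_i(x')\ge e^{-(d-d_1)}Q_i(x'',R)\ge e^{-(1+\eta)d}Q_i(x,\rho).$$

Integrating the claim shows that $N_i(x')\ge e^{-(1+2\eta)d}N_i(x)$.

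Let $\bar Q=\sum_i\bar Q_i$. By (3)–(5), $1\le\bar Q\le\Lambda$ and $\ln\bar Q$ is $1$-Lipschitz, so $\bar Q$ is $\Lambda$-Lipschitz. The normalizer $N=\sum_iN_i=1-\delta+\delta\bar Q$ is therefore at least $1$ and $\eta$-Lipschitz. Hence $\ln N$ is $\eta$-Lipschitz.

Each output probability thus changes by a factor of at most $e^{(1+3\eta)d}$. For neighboring datasets we can take $d=\epsilon/(1+3\eta)$, which proves privacy.

**Type I error.** Let $j$ be the first index with $x_j\ge W+R+r_0$. For $i>j$, we have $Q_i(x,\rho)=0$ when $\rho\le R$, and the integrand of $\bar Q_i$ vanishes when $r\le r_0$. By (3), (4) and $N\ge1$, we get $\mathbb P[I>j]\le\beta_1$.

**Type II error.** Suppose $x_i\le-(R+w+b_2)$. Then $Q_i(x,\rho)=0$ when $\rho\le R$, and the integrand of $\bar Q_i$ vanishes when $r\le b_2$. For larger $r$ we have $H(x_i+r,R)\le h(r-b_2)\le pe^{(r-b_2)/2}$. Thus $\bar Q_i\le2p\beta_2$. All such indices together have probability at most $2\delta kp\beta_2\le\beta_2$.

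**The gap.** For the stated $\alpha$, choose $t$ so that $T+\alpha$ and $T-\alpha$ are mapped to $W+R+r_0$ and $-(R+w+b_2)$. By (1), $s=O(\sqrt L)$, so

$$W+r_0=2A+(2s-1)B+A/s=\Psi(a,b_1)+O(\sqrt L\ln L).$$

Finally, $2R+w=O(\sqrt L\ln L)$, and the factor $1+3\eta$ adds $O(\sqrt L)$. ∎

## C Reduction to Scores

**Lemma 2.** Assume the hypotheses of Theorem 1. Suppose an $\epsilon$-differentially private, $(\alpha,\beta_1,\beta_2)$-accurate mechanism exists, and let $g=2\alpha\epsilon/\Delta$. Then there are an integer $m$ with $1\le m\le g-b_2+4$, and distributions $P_x$ on $\{1,\dots,k+1\}$ for $x\in\mathbb R^k$, such that:

- **(P1)** $P_x(i)\le e^{\|x-x'\|+1}P_{x'}(i)$ for all $x,x',i$.
- **(P2)** If $x_i\ge m$, then $P_x(I>i)\le\beta_1$.
- **(P3)** $P_x(I\le k\text{ and }x_I\le0)\le1/4$.
- **(P4)** If the mechanism is online, then $P_x(i)$ depends only on $x_1,\dots,x_i$ for $i\le k$.

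*Proof.* Use records in $\{0,1\}^k$, and let $C_i(D)$ count the records whose $i$th bit is one. Draw a dataset $D$ of size $2^kn$ as follows. Each nonzero record has an independent multiplicity, uniform on $\{1,\dots,n\}$. The zero record fills the remaining places.

For $\xi\in\mathbb Z^k$, run the mechanism on $D$ with the queries

$$f_i(\cdot)=T-\alpha+\Delta\bigl(C_i(\cdot)+o_i\bigr),$$

where the constants $o_i$ are set to $\xi_i-C_i(D)$. For every realization, these queries have sensitivity $\Delta$ and satisfy $f_i(D)=T-\alpha+\Delta\xi_i$. Let $q^n_\xi$ be the output distribution averaged over $D$. For an online mechanism, $q_\xi^n(i)$ depends only on $\xi_1,\dots,\xi_i$.

If $\|\xi'-\xi\|=1$, write $\xi'-\xi=u-v$ with $u,v\in\{0,1\}^k$. Form $D'$ by replacing a copy of $v$ in $D$ with $u$. Then $\xi'-C(D')=\xi-C(D)$, so the pairs $(\xi,D)$ and $(\xi',D')$ define identical queries. The laws of $D$ and $D'$ are within total variation distance $2/n$. Privacy therefore gives

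$$q_\xi^n(i)\le e^\epsilon\bigl(q_{\xi'}^n(i)+2/n\bigr).$$

By a diagonal argument, $q^n_\xi$ converges for all $\xi$ along a subsequence. The limits satisfy $q_\xi(i)\le e^{\epsilon\|\xi-\xi'\|}q_{\xi'}(i)$. They inherit both error bounds and, where applicable, the online property.

Put $\tilde P_x=q_{\lceil x/\epsilon\rceil}$, rounding coordinatewise. This satisfies (P1) because $\epsilon\le1$. It passes over a score $x_i\ge g$ with probability at most $\beta_1$, and selects a score $x_i\le0$ with total probability at most $\beta_2$.

Let $\sigma=\max\{0,b_2-1-\ln4\}$, $P_x=\tilde P_{x+\sigma}$ and $m=\lceil g-\sigma\rceil\le g-b_2+4$. Properties (P1), (P2) and (P4) follow at once. The probability in (P3) is at most $\beta_2\le1/4$ if $\sigma=0$, and at most $e^{\sigma+1}\beta_2=1/4$ otherwise. If $m\le0$, then (P2) and (P3) would give $P_0$ total mass at most $1/2$. Hence $m\ge1$. ∎

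Comparing the constant inputs $0$ and $m$ gives $3/4\le P_0(k+1)\le e^{m+1}\beta_1$. Thus

$$m\ge b_1-2.\tag{6}$$

Since $g\ge m+b_2-4$, Theorem 5 reduces to lower bounds on $m$. We may assume $m\le4L$, because $\Psi(a,b_1)\le(\sqrt{2a}+\sqrt{b_1})^2\le4L$.

## D Proof for the Offline Lower Bound

We show that (P1)–(P3) imply

$$m\ge\Psi(a,b_1)-O(\sqrt L\ln L).\tag{7}$$

Set

$$\ell=\ln\bigl(12m(a+1)\bigr)=O(\ln L),\qquad a'=\lfloor a-2\ell\rfloor,\qquad b'=\max\{0,\lfloor b_1-\ell\rfloor\}.$$

If $a'<0$, then $\Psi(a,b_1)\le b_1+3a\le b_1+6\ell$, and (7) follows from (6). So assume $a'\ge0$. We claim that $m+1>\Psi(a',b')$. Suppose, to the contrary, that $m+1\le\Psi(a',b')$.

**Ladders.** A *ladder* with steps $(r_1,K_1),\dots,(r_s,K_s)$ occupies a set $J_0$ of $K_1\cdots K_s$ consecutive positions. Choose a uniformly random chain $J_0\supset J_1\supset\dots\supset J_s$ with $|J_j|=|J_{j-1}|/K_j$, and put $J_{s+1}=\emptyset$. The positions in $J_j\setminus J_{j+1}$ receive the score $2(r_1+\dots+r_j)$, which is zero for $j=0$.

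**The input.** Start with one score equal to zero. Follow it by independent segments numbered $v=0,\dots,m-1$, and then pad with zeros. To define segment $v$, put $r=m-v\ge1$.

- If $r\le b'$, the segment is a single position with score $v+1$.
- If $r>b'$, it is a ladder. Take $s=1$ if $b'=0$, and $s=\lfloor a'/(r-b')\rfloor+1$ otherwise. Its steps are
$$r_j=r,\quad K_j=\lfloor e^{r-b'}\rfloor\quad(j<s),\qquad r_s=a'-(s-1)(r-b')\ge0,\quad K_s=\lfloor e^{r_s+\ell}\rfloor .$$

In a ladder, $r-b'$ is a positive integer, so $s\le a+1$. Every segment has length at most $e^{a'+\ell}$. The length before padding is at most $(m+1)e^{a'+\ell}\le(m+1)ke^{-\ell}\le k$, so the input fits.

Each segment $v$ contains a score of at least $v+1$. For a ladder, the top score is $2a'+2(s-1)b'$. If $b'=0$, this equals $\Psi(a',0)\ge m+1$. Otherwise $r>b'+a'/s$, so the top score exceeds $\Psi(a',b')-r\ge v+1$. In particular, segment $v$ is always preceded by a score of at least $v$.

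**Each layer is unlikely.** Fix a ladder and $1\le j\le s$. Condition on the other segments and on every set in its chain except $J_j$. Let $U=J_{j-1}\setminus J_{j+1}$. Each position in $U$ belongs to $J_j$ with conditional probability

$$\frac{|J_j|-|J_{j+1}|}{|J_{j-1}|-|J_{j+1}|}\le\frac1{K_j}.$$

Obtain $z$ from the random input $x$ by two changes. Raise all scores before this segment by $r_j$, and give every position of $U$ the midpoint of its two possible scores. The vector $z$ is determined by the conditioning, and $\|x-z\|\le r_j$. By (P1), the conditional expectation satisfies

$$\mathbb E\,P_x(J_j\setminus J_{j+1})\le\frac{e^{r_j+1}}{K_j}P_z(U).$$

For $j=s$, the right side is at most $2e^{1-\ell}$.

For $j<s$, we have $b'>0$, and $z$ has a score of at least $v+r=m$ before $U$. Then (P2) gives $P_z(U)\le\beta_1\le e^{-b'-\ell}$, so the right side is again at most $2e^{1-\ell}$.

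For a single-position segment, raise the preceding scores by $r\le b'$. By (P1) and (P2), that position is selected with probability at most $e^{r+1}\beta_1\le e^{1-\ell}$.

**Contradiction.** Averaged over the input, a positive score is selected with probability at most $m(a+1)\cdot2e^{1-\ell}=e/6<1/2$. A zero score is selected with probability at most $1/4$, by (P3). The output $k+1$ has probability at most $1/4$, by (P2) applied to the last segment. These probabilities sum to less than one, which proves the claim.

It remains to compare $\Psi(a',b')$ with $\Psi(a,b_1)$. If $b'\ge1$, then by (1) a minimizer for $\Psi(a',b')$ has $s=O(\sqrt L)$. Using this $s$ gives $\Psi(a,b_1)\le\Psi(a',b')+O(\ell\sqrt L)$. If $b'=0$, then $b_1<\ell+1$, and (1) gives $\Psi(a,b_1)\le2a'+O(\ell\sqrt L)$, where $2a'=\Psi(a',0)$. This proves (7) and Theorem 5(1). ∎

## E Proof for the Online Lower Bound

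Assume (P4) as well. For a score sequence $x$ of length at most $k$, let $S(x)$ be the probability that none of its positions is selected. By (P4), this does not depend on how $x$ is extended to length $k$.

For integers $j\ge0$ with $2^j\le k$, let $M(y,j)$ be the supremum of $S(x)$ over all such sequences whose last $2^j$ entries equal $m-y$. Properties (P1)–(P3) give

$$M(y,j)\le\beta_1e^{y+1}\quad(y\ge0),\qquad M(m,j)\ge3/4.\tag{8}$$

**Lemma 3.** For $r>0$ and integers $0\le\kappa\le j-1$,

$$M(y,j)\le M(y-2r,\,j-1-\kappa)+e^{r+1}2^{-\kappa}M(y-r,\,j-1).$$

*Proof.* Let $x$ end with $2^j$ entries equal to $m-y$. Cut its last $2^{j-1}$ positions into $2^\kappa$ equal consecutive blocks. For a block $J$, let $x^J$ be $x$ with the scores in $J$ raised by $2r$.

Under $x^J$, the mechanism reaches $J$ with probability at least $S(x)$, by (P4). It gets past $J$ with probability at most $M(y-2r,j-1-\kappa)$. Since $\|x^J-(x+r)\|=r$, property (P1) yields

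$$P_{x+r}(J)\ge e^{-r-1}\bigl(S(x)-M(y-2r,j-1-\kappa)\bigr).$$

Sum over the blocks. The left sides add up to at most the probability of reaching the first block under $x+r$, which is at most $M(y-r,j-1)$. Rearranging and taking the supremum over $x$ proves the lemma. ∎

To solve the recursion, define for integers $Y\ge0$ and reals $Z\ge0$

$$F(Y,Z)=(\sqrt Y-\sqrt Z)^2+8+5\ln\bigl(1+\sqrt{YZ}\bigr)+\sum_{l=1}^Y\frac1l .$$

**Lemma 4.** Fix $r>0$. If $j\ge rZ/\ln4+Y$ and $2^j\le k$, then

$$M(rY,j)\le\beta_1\exp\bigl(rF(Y,Z)+2Y+1\bigr).$$

*Proof.* We use induction on $Y$. If $Z>Y$, replacing $Z$ by $Y$ preserves the hypothesis and lowers $F$. So assume $Z\le Y$, and let $X=\sqrt{YZ}\le Y$.

If $X\le4$, then $Y\le(\sqrt Y-\sqrt Z)^2+2X\le F(Y,Z)$, and (8) suffices. This covers all $Y\le4$.

Now suppose $X>4$. Put $\mu=X/Y=Z/X$ and $\kappa=\lceil\mu r/\ln2\rceil$. Then $Z-2\mu>0$, and

$$j-1-\kappa\ge\frac{r(Z-2\mu)}{\ln4}+(Y-2)\ge0,\qquad j-1\ge\frac{rZ}{\ln4}+(Y-1).$$

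So Lemma 3 applies, and the induction hypothesis bounds its two terms using $(Y-2,Z-2\mu)$ and $(Y-1,Z)$. We need

$$F(Y-2,Z-2\mu)\le F(Y,Z),\qquad 1-\mu+F(Y-1,Z)\le F(Y,Z).\tag{9}$$

For the first inequality, expanding the squares gives

$$\bigl(\sqrt{Y-2}-\sqrt{Z-2\mu}\bigr)^2-\bigl(\sqrt Y-\sqrt Z\bigr)^2=X\Bigl(\sqrt{1-2/Y}-\sqrt{1-2/X}\Bigr)^2\le\frac4X .$$

Also $\sqrt{(Y-2)(Z-2\mu)}\le X\sqrt{1-2/X}\le X-1$. The logarithmic term of $F$ therefore falls by at least $5/(X+1)\ge4/X$.

For the second inequality,

$$1-\mu+\bigl(\sqrt{Y-1}-\sqrt Z\bigr)^2-\bigl(\sqrt Y-\sqrt Z\bigr)^2=X\Bigl(1-\sqrt{1-1/Y}\Bigr)^2\le\frac1Y .$$

The harmonic sum falls by $1/Y$, and the logarithmic term does not increase. This proves (9).

Since $e^{r+1}2^{-\kappa}\le e^{1+r(1-\mu)}$, Lemma 3 and (9) give

$$M(rY,j)\le\beta_1\exp\bigl(rF(Y,Z)+2Y+1\bigr)\,(e^{-4}+e^{-1}).$$

The last factor is less than one, which completes the induction. ∎

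*Proof of Theorem 5(2).* Take

$$Y=\lceil\sqrt m\,\rceil,\qquad r=m/Y,\qquad j=\lfloor\log_2k\rfloor,\qquad z=\min\bigl\{m,\ \max\{0,j-Y\}\ln4\bigr\}.$$

If $j\ge Y$, apply Lemma 4 with $Z=z/r\le Y$. Together with $M(m,j)\ge3/4$ and $m\le4L$, it gives

$$b_1\le(\sqrt m-\sqrt z)^2+O(\sqrt L\ln L).$$

If $j<Y$, then $z=0$ and the same inequality follows from (6).

By (7), $m\ge2a-O(\sqrt L\ln L)$. Also $(j-Y)\ln4\ge2a-O(\sqrt L)$. Hence $z\ge2a-O(\sqrt L\ln L)$. Since $z\le m$, taking square roots yields

$$\sqrt m\ge\sqrt{2a}+\sqrt{b_1}-O\bigl(L^{1/4}\sqrt{\ln L}\bigr).$$

Thus $m\ge(\sqrt{2a}+\sqrt{b_1})^2-O(L^{3/4}\ln L)$. The inequality $g\ge m+b_2-4$ completes the proof. ∎
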